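# Expressivity of Graph Unpooling at Minimum Depth and Optimal Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Zou and Lerman showed that every connected graph with $N$ nodes can be grown from a 3-node graph by $\lceil\log_2(N/3)\rceil$ of their unpooling layers. For a target with $M$ edges, their theorem bounds the total size of the intermediate graphs only by $O(M\log N)$. We prove that the same depth is attainable with total size $O(M\log h)$, where $h$ is the order of the largest complete minor of the target. The total size can be made $O(N)$ whenever the $n$-node subgraphs of the target have separators of size $O(n/\log^{20}n)$. Consequently, a single untrained generator of minimum depth outputs each connected planar graph on $N$ nodes with probability $2^{-O(N)}$. Even with unlimited depth, the factor $\log h$ is necessary, and the exponent 20 cannot be lowered below 1.

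## 1 INTRODUCTION

Coarse-to-fine generators build a graph by repeatedly enlarging a smaller one. The unpooling layer of Guo et al. (2023) does so by splitting nodes in two and distributing the edges among the copies. Their expressivity theorem states that a connected $N$-node graph is a possible output for some $K$-node input whenever $\lceil N/2\rceil\le K<N$. Iterating it gives depth $\lceil\log_2(N/3)\rceil$ from a 3-node graph. This depth is the minimum, because a layer at most doubles the number of nodes.

Depth does not determine how expensive a graph is to generate. A layer evaluates networks and makes random decisions at every edge of its input, and halving the number of nodes need not noticeably reduce the number of edges. Even for a planar target, the theorem guarantees only $O(N\log N)$ decisions, although the target can be described by $O(N)$ bits. It is not clear that this loss can be avoided. At minimum depth every node may have to be paired in every round, and parity can force the merging of nodes that have few neighbors in common.

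We strengthen the expressivity theorem by reducing the edges and the nodes simultaneously, without using any additional layer.

### 1.1 Related Work

**Graph generation by expansion.** Bergmeister et al. (2024) generate graphs by reversing contractions of connected node sets. If each node has at most two copies, reversing such contractions takes $N-1$ steps for a star. Mertzios et al. (2021) study a different growth model, in which they grow planar graphs in $O(\log N)$ steps with $O(N\log N)$ auxiliary edges.

**Graph coarsening.** The pairing behind the theorem of Guo et al. rests on a classical fact: the square of a connected graph of even order has a perfect matching (Chartrand et al., 1973; Sumner, 1974). Two coarsening results are closest to ours. Reed and Wood (2009) shrink minor-free graphs geometrically by contracting edges and identifying twins, but a round is only guaranteed to remove a small fraction of the nodes. Gottesbüren et al. (2025) analyze two-hop coarsening, note the resulting $O(N+M\log N)$ bound, and reach linear size by deleting edges. Unpooling cannot restore a deleted edge. We know of no earlier result that combines exact halving with linear total size, even for planar graphs.

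**Separators and compression.** Our node numbering follows the recursive divisions of Frederickson (1987) and the separator-based encodings of Blandford et al. (2003), which use $O(N)$ bits for separable graphs. Our random anchors use the min-hash idea of Broder (1997). Our lower bounds are counting arguments, and the use of subdivided subcubic graphs in them follows Dvořák and Norine (2010).

### 1.2 This Work

We introduce a randomized pooling procedure that pairs all nodes but at most one in each round, and that the unpooling layer can reverse. It yields the following contributions:

- Every connected graph can be generated from $K$ nodes at minimum depth with total size $O(M\log h)$. The total size is linear for planar graphs, for all proper minor-closed classes, and for all classes with strongly sublinear separators.
- One fixed generator assigns every connected target a probability of at least $h^{-O(M)}$.
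- For each large $h$, both bounds are optimal in the worst case, up to the constants in the $O(\cdot)$ terms.

### 1.3 Structure of the Rest of the Paper

Section 2 recalls the layer and defines the pooling procedure; §3 states the guarantees; §4 gives examples; and §5 discusses limitations. The supplementary materials contain all proofs.

## 2 METHODOLOGY

### 2.1 Unpooling Layer

**Notation.** Graphs are finite and simple, and logarithms have base 2. For a partition $\mathcal P$ of $V(G)$, the quotient $G/\mathcal P$ has the parts as nodes, and two distinct parts are adjacent if an edge of $G$ joins them. The *Hadwiger number* of $G$ is the largest $h$ such that $K_h$ is a minor of $G$.

A *separator* of an $n$-node graph is a node set whose complement splits into two sides, each of size at most $2n/3$, with no edge between them. A graph is *$f$-separable* if, for all $n\ge1$, each of its $n$-node subgraphs has a separator of size at most $f(n)$.

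**Mechanism of the layer.** As in the original theorem, we consider graph structure and omit features. On a connected input, the layer makes the following decisions (Guo et al., 2023, Appendix A).

- **Step 1.** Choose the nodes to unpool. Each of them gets two copies, and every other node gets one.
- **Step 2a.** For each unpooled node, decide whether to join its copies.
- **Step 2b.** For each unpooled node $v$ whose copies are not joined, choose an edge $e$ at $v$ and let $A_e(v)$ consist of both copies. We say that $e$ is *forced at $v$*.
- **Step 2c.** For every other pair of an edge $e$ and an end $v$ of $e$, choose a nonempty set $A_e(v)$ of copies of $v$. For every edge $e=uv$, join all of $A_e(u)$ to all of $A_e(v)$.
- **Step 2d.** For each edge $e=uv$ with both ends unpooled, decide whether to add another edge. If $A_e(u)$ and $A_e(v)$ are both singletons, it joins the two unused copies. If exactly one is a singleton, it joins the unused copy to a chosen copy of the other end. Otherwise nothing is added.

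**Cost.** An *unpooling sequence* for $G$ of depth $L$ is a sequence of connected graphs $G_L,\dots,G_0=G$ in which $G_{j-1}$ is, up to isomorphism, a possible output on input $G_j$. Its *cost* is
$$\sum_{j=0}^{L}\big(|V(G_j)|+|E(G_j)|\big).$$
Up to a constant factor, this is the number of network evaluations in the unpooling and message-passing layers.

**The fair generator.** The *fair generator* of depth $L$ draws one of the four connected graphs on three labeled nodes uniformly. It then applies $L$ layers in which every node may be unpooled and every decision is uniform among its options. This is the generator of Guo et al. with all parameters of the decision networks set to zero.

### 2.2 Pooling Procedure

Let $G$ be a connected graph with $N\ge2$ nodes, numbered $1,\dots,N$. Orient its edges so that all out-degrees are at most $d$. For a node set $U$, let $\overline U$ consist of $U$ and all out-neighbors of nodes of $U$.

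For $k\ge0$, cut $1,\dots,N$ into consecutive intervals of length $2^k$, the last one possibly shorter. We call them *$k$-blocks*, and put
$$b_k=\Big(\sum_{k\text{-blocks }I}|\overline I|\Big)-N,\qquad \eta_k=\Big(\frac{b_k}{dN}+2^{-k}\Big)^{1/9}.$$
Thus $b_k$ is small when the nodes of a block share their out-neighbors or find them inside the block. Both $b_k$ and $\eta_k$ are nonincreasing in $k$.

The procedure builds partitions $\mathcal P_0,\mathcal P_1,\dots$, starting from singletons. Their parts are called *clusters*, and each cluster has a distinguished node, its *leader*. Clusters of $\mathcal P_j$ have at most $2^j$ nodes. Write
$$G_j=G/\mathcal P_j,\qquad N_j=|\mathcal P_j|,\qquad D_j=d2^j.$$

For $X\in\mathcal P_j$, let $B_k(X)$ be the $k$-block containing its leader. Let $\Gamma_k(X)$ be the set of clusters other than $X$ that contain an out-neighbor of a node of $X\cap B_k(X)$. Then
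$$\Gamma_k(X)\subseteq\Gamma_{k+1}(X),\qquad |\Gamma_k(X)|\le\min\{D_j,\ d2^k\}.\tag{1}$$
We call $X$ *$k$-rich* if $|\Gamma_k(X)|\ge\eta_kD_j$. Round $j$ turns $\mathcal P_j$ into $\mathcal P_{j+1}$ as follows.

**Step P1. Choosing anchors.** Give the clusters fresh independent ranks, uniform in $[0,1]$. If $X$ is $k$-rich for some $k$, let $\kappa$ be the least such $k$, and let the *anchor* $\phi(X)$ be the member of $\Gamma_\kappa(X)\cup\{X\}$ of least rank. Otherwise put $\phi(X)=X$.

**Step P2. Building a tree.** The edges $X\phi(X)$ with $\phi(X)\ne X$ belong to $G_j$. They form a forest, since the cluster of highest rank on a cycle would need two anchors. Extend this forest to a spanning tree $T_j$ of $G_j$, and choose any root.

**Step P3. Merging clusters.** Call a cluster *odd* if its subtree in $T_j$ contains an odd number of clusters. For each cluster $Z$, list its odd children $X_1,\dots,X_r$ in increasing order of their leaders. Let $X_1$ absorb $X_2$, let $X_3$ absorb $X_4$, and so on. If $r$ is odd, let $Z$ absorb $X_r$. Each union keeps the leader of the absorbing cluster.

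## 3 THEORETICAL GUARANTEES

### 3.1 Guarantee of Reversibility of the Pooling Procedure

The first guarantee holds for every outcome of the random ranks.

**Proposition 3.1.** *The merges in round $j$ form $\lfloor N_j/2\rfloor$ disjoint pairs, so $N_j=\lceil N/2^j\rceil$ for all $j$. If any subset of these merges is performed, then $G_j$ is a possible output of the unpooling layer on the resulting quotient.*

### 3.2 Guarantee of Expressivity at Low Cost

Our main theorem applies to every connected graph.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $G$ be a connected graph with $N$ nodes, $M$ edges and Hadwiger number $h$. Let $1\le K<N$ be an integer and $L=\lceil\log(N/K)\rceil$. Then $G$ has an unpooling sequence $G_L,\dots,G_0$ with $|V(G_L)|=K$, with $|V(G_j)|=\lceil N/2^j\rceil$ for $j<L$, and with*
$$|E(G_j)|\le\min\{M,\ Ch^3N2^{-j/40}\}\qquad(0\le j\le L).$$
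*Its cost is at most $CM\log h$.*

Without the bounds on edges and cost, the cases $K\ge N/2$ and $K=3$ are the theorem and the corollary of Guo et al. The next theorem gives linear cost for many graphs that have large complete minors.

**Theorem 3.3.** *For every $a>0$ there is a constant $C_a$ with the following property. If $G$ in Theorem 3.2 is $f$-separable for $f(n)=an/(\log 2n)^{20}$, then it has an unpooling sequence with the same depth and node counts whose cost is at most $C_aN$.*

Low cost translates into high likelihood under a generator that does not depend on the target.

**Corollary 3.4.** *Let $N\ge4$. For every connected graph $G$ with $N$ nodes, $M$ edges and Hadwiger number $h$, the fair generator of depth $\lceil\log(N/3)\rceil$ outputs a graph isomorphic to $G$ with probability at least $h^{-8CM}$. Under the hypothesis of Theorem 3.3, this probability is at least $2^{-8C_aN}$.*

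### 3.3 Optimality of the Guarantees

Let $W(G)$ be the least cost of an unpooling sequence for $G$, of any depth, that starts from a 3-node graph.

**Proposition 3.5.** *There are constants $c>0$ and $h_0$ for which the following hold.*

*(a) Let $N\ge h\ge h_0$, and consider the connected $N$-node graphs with maximum degree at most 3 and Hadwiger number at most $h$. One of them has $W(G)\ge cN\log h$. Moreover, every probability distribution on isomorphism classes of graphs gives one of them probability at most $h^{-cN}$.*

*(b) Let $0<\alpha<1$ and $f(n)=3n/(\log 2n)^\alpha$. There are connected $f$-separable graphs $G$, with arbitrarily large numbers $N$ of nodes, such that $W(G)\ge cN(\log N)^{1-\alpha}$.*

## 4 EXAMPLES

**Planar graphs.** Here $h\le4$ and $M\le3N$, so Theorem 3.2 gives cost $O(N)$. Arbitrary maximum pairings of nodes at distance at most two do not achieve this.

To see why, let $q=2^{t+1}+1$ and take a wheel with $q2^t$ rim nodes. Color the rim by the successive nodes of an Euler tour of $K_q$, so that each color occurs $2^t$ times. For $t$ rounds, pair rim clusters of equal color. All pairs have the hub as a common neighbor, and only the hub is unpaired. Each rim edge joins a different pair of colors, so all rim edges survive. The cost is therefore $\Omega(N\log N)$.

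**Geometric graphs.** For fixed $k$ and $r$, the $k$-nearest-neighbor graphs of points in general position in $\mathbb R^r$ are $O(n^{1-1/r})$-separable (Miller et al., 1997). Theorem 3.3 gives linear cost for the connected ones.

## 5 CONCLUSION AND LIMITATIONS

We showed that the minimum depth for unpooling is compatible with the best worst-case cost for a given Hadwiger number, and with linear cost under a weak separator hypothesis. The layer itself needs no modification.

Several limitations remain. The constants and the decay rate $1/40$ are not optimized. We locate the critical separator exponent for linear cost only between 1 and 20. The optimality in Proposition 3.5 is a worst-case statement, so particular graphs may have cheaper sequences. Finally, we do not address features, or whether training finds the sequences constructed here.

# SUPPLEMENTARY MATERIALS

## A PROOF OF THEOREMS

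### A.1 Proof of Proposition 3.1

A cluster with $r$ odd children is odd exactly when $r$ is even. Hence a cluster that is not odd absorbs one of its children and does not occur in its parent's list. An odd cluster absorbs no child and, unless it is the root, takes part in exactly one merge through its parent's list. The root is odd exactly when $N_j$ is odd. This proves the first assertion.

The second assertion refines the case analysis of Guo et al. Perform any subset of the merges, and regard each node of the quotient as a set of one or two nodes of $G_j$. Unpool the pairs, and in Step 2a join those that are adjacent in $G_j$. A nonadjacent pair $P$ consists of siblings in $T_j$. In Step 2b, force at $P$ the edge leading to the set that contains their parent.

No edge $PQ$ is forced at both ends, since the nodes of each pair would then lie deeper in $T_j$ than those of the other. We realize the edges of $G_j$ between adjacent sets $P$ and $Q$ in two cases.

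**Case 1: a node of one set is adjacent to two nodes of the other.** Name the sets so that $z\in Q$ is adjacent to both nodes of $P$. If $PQ$ is forced at one end, this case applies, and we take $P$ to be that end. Put $A_{PQ}(P)=P$. If all edges between $P$ and $Q$ are present, put $A_{PQ}(Q)=Q$. Otherwise put $A_{PQ}(Q)=\{z\}$. The other node of $Q$ then has at most one neighbor in $P$, and Step 2d supplies that edge if it exists.

**Case 2: there is no such node.** Then $PQ$ is not forced, and the edges between $P$ and $Q$ form a matching of size one or two. Singleton sets in Step 2c produce one edge, and Step 2d produces the second if needed. ∎

The rooted tree matters here. For the path $wxyz$, the pairs $\{w,y\}$ and $\{x,z\}$ are both at distance two, but unpooling them without internal edges forces a 4-cycle.

### A.2 Proof of Theorem 3.2

Lemma A.1 bounds the number of edges in terms of the numbering. Lemma A.2 constructs a good numbering from separators. We then combine the two.

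**Lemma A.1.** *For every numbering and orientation as in §2.2, and every $k\ge0$,*
$$\mathbb E\,|E(G_{2k})|\le48(k+1)\,\eta_k\,dN.$$

*Proof.* Fix $k$, and write $\eta,B,\Gamma$ for $\eta_k,B_k,\Gamma_k$. A block will mean a $k$-block. Since $G$ has at most $dN$ edges, we may assume that $\eta<1$. We may also assume that $N_{2k}\ge2$, which gives
$$N_j\le 2N/2^j\quad\text{and}\quad D_jN_j\le2dN\qquad(j\le2k).\tag{2}$$

**Step 1. Reduction to displaced clusters.** Call an edge $XY$ of $G_j$ *covered* if $Y\in\Gamma(X)$ or $X\in\Gamma(Y)$. All edges of $G_0$ are covered. By (1) and (2), the number of covered edges of $G_{2k}$ is at most
$$d2^kN_{2k}\le2dN2^{-k}\le2\eta dN.$$

Call $X\in\mathcal P_j$ *displaced* if it is absorbed in round $j$ by a cluster $X'$ with $B(X')\ne B(X)$. Put
$$\Lambda_j=\sum_{X\text{ displaced in round }j}|\Gamma(X)|.$$
If $Y\in\Gamma(X)$ and $X$ is not displaced, then the edge $XY$ either disappears or has a covered image in $G_{j+1}$. The number of uncovered edges therefore grows by at most $\Lambda_j$ in round $j$. Hence
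$$|E(G_{2k})|\le2\eta dN+\sum_{j<2k}\Lambda_j.\tag{3}$$

**Step 2. Counting displaced clusters.** An *incidence* in round $j$ is a pair $(I,Y)$ consisting of a block $I$ and a cluster $Y\in\mathcal P_j$ that meets $\overline I$. It is *foreign* if $I\ne B(Y)$. Let $\sigma_j$ be the number of foreign incidences, so that $\sigma_0=b_k$. The total number of incidences is $N_j+\sigma_j$, and merging clusters cannot increase it.

Let $c_j$ be the number of displaced clusters in round $j$. Suppose that $X'$ absorbs $X$. A foreign incidence of their union comes from a foreign incidence of $X'$ or $X$, or from $(B(X),X)$ when $X$ is displaced. Thus
$$\sigma_{j+1}\le\sigma_j+c_j.$$

We claim that $c_j\le2\sigma_j$. Call a cluster *clean* if it has no foreign incidence. At most $\sigma_j$ merges involve a cluster that is not clean.

If $X$ is clean, then all its nodes and all their in-neighbors lie in $B(X)$. Every neighbor of $X$ in $G_j$ therefore meets $\overline{B(X)}$. In particular, adjacent clean clusters have the same block. So a merge of two clean clusters can displace one of them only if they are siblings in $T_j$.

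Suppose that $t\ge1$ such displacing merges occur among the children of a cluster $Z$. The list of $Z$ is sorted, so these merges involve clean children with at least $t+1$ distinct blocks. Each of these blocks forms an incidence with $Z$, and at least $t$ of these incidences are foreign. Summing over $Z$ gives at most $\sigma_j$ such merges, which proves the claim.

It follows that
$$\sigma_j\le3^jb_k\le3^j\eta^9dN,\qquad c_j\le2\cdot3^j\eta^9dN.\tag{4}$$

**Step 3. Early rounds.** Let $j_0$ be the least $j\ge0$ with $D_j\ge\eta^{-3}$. For $j<j_0$ we have $3^j\le D_j^{5/3}\le\eta^{-5}$. By (1) and (4), $\Lambda_j\le c_jD_j\le2\eta^4dND_j$. Since $\sum_{j<j_0}D_j\le2\eta^{-3}$, we obtain
$$\sum_{j<\min\{j_0,2k\}}\Lambda_j\le4\eta dN.\tag{5}$$

**Step 4. Late rounds.** Let $j_0\le j<2k$. We have $3^{j_0}\le3\eta^{-5}$, so (4) gives $\sigma_{j_0}\le3\eta^3dN$. Also $N_{j_0}\le2\eta^3dN$ by (2). Round $j$ therefore has at most $5\eta^3dN$ incidences.

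Condition on all earlier rounds. This fixes the clusters, their leaders and the incidences, but not the new ranks. Put $p=1/(\eta^2D_j)\le\eta$, and call a cluster *marked* if its rank is at most $p$. We bound the contributions of three kinds of displaced clusters to $\Lambda_j$.

*(i) Clusters that are not $k$-rich.* They contribute at most $\eta D_jN_j\le2\eta dN$.

*(ii) $k$-rich clusters with an unmarked anchor.* For a $k$-rich cluster $X$, the index $\kappa$ in Step P1 satisfies $\kappa\le k$. Hence $|\Gamma_\kappa(X)|\ge\eta_\kappa D_j\ge\eta D_j$. The anchor of $X$ is unmarked with probability at most
$$(1-p)^{\eta D_j}\le e^{-1/\eta}\le\eta.$$
The expected contribution is therefore at most $\eta D_jN_j\le2\eta dN$.

*(iii) $k$-rich clusters with a marked anchor.* For such a cluster $X$ we have $\phi(X)\in\Gamma(X)\cup\{X\}$, by (1) and $\kappa\le k$. So $(B(X),\phi(X))$ is an incidence, and we charge $X$ to it.

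An incidence $(I,Y)$ is charged at most four times. Indeed, $T_j$ contains all anchor edges, so a cluster charged to $(I,Y)$ is $Y$ itself, the parent of $Y$, or a child of $Y$. A displaced child is absorbed either by $Y$ or by its predecessor in the list of $Y$. At most one child is absorbed by $Y$. The children whose leaders lie in the interval $I$ are consecutive in the list, so only the first of them can be displaced by its predecessor.

Each $Y$ is marked with probability $p$. The expected contribution is therefore at most
$$4D_j\cdot p\cdot5\eta^3dN=20\eta dN.$$

Altogether $\mathbb E\Lambda_j\le24\eta dN$ in each late round. With (3) and (5), this gives $\mathbb E|E(G_{2k})|\le(48k+6)\eta dN$. ∎

**Lemma A.2.** *Let $f:[1,\infty)\to(0,\infty)$ satisfy $f(y)\le\lambda\sqrt{y/x}\,f(x)$ for all $1\le y\le x$. Let $G$ be $f$-separable and oriented with out-degrees at most $d$, where $d\ge1$. Then its nodes can be numbered so that, for all $k\ge0$,*
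$$\frac{b_k}{dN}\le24\lambda\sum_{l>k}2^{-l}f\big((d+1)2^l\big).$$

*Proof.* Let $H$ be a subgraph with at most $x$ nodes. Order its nodes by listing one side of a separator, then the separator, then the other side, with both sides ordered recursively.

A prefix of this order splits at most one side. Every edge of $H$ with exactly one end in the prefix meets the separator or lies within that side. Following the recursion, all such edges meet a set $S$ with
$$|S|\le\sum_{t\ge0}\lambda(2/3)^{t/2}f(x)\le6\lambda f(x).$$

Now let $2^{l-1}<|U|\le2^l$. Apply this construction to $H=G[\overline U]$ with $x=(d+1)2^l$. Choose a prefix containing exactly $2^{l-1}$ nodes of $U$. Call the set of these nodes $U_1$, and put $U_2=U\setminus U_1$.

A node of $\overline{U_1}\cap\overline{U_2}$ has an in-neighbor in $U$ on the opposite side of the cut defined by the prefix. It therefore belongs to $\overline S$. Since $|\overline S|\le(d+1)|S|$,
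$$|\overline{U_1}|+|\overline{U_2}|\le|\overline U|+6\lambda(d+1)f\big((d+1)2^l\big).\tag{6}$$

Start from the single set $V(G)$. For $l=\lceil\log N\rceil,\dots,1$, split every current set with more than $2^{l-1}$ nodes in this way, placing $U_1$ before $U_2$. The final order of the singletons is our numbering, and the sets present after stage $l$ are its $(l-1)$-blocks.

The sum of $|\overline U|$ over the current sets is initially $N$, and at most $N/2^{l-1}$ sets are split at stage $l$. Summing (6) over the stages $l>k$ and using $d+1\le2d$ proves the lemma. ∎

**Proof of Theorem 3.2.** We use two published results on graphs with no $K_t$ minor:

- If such a graph has $n$ nodes, it has a separator of size at most $t^{3/2}\sqrt n$ (Alon et al., 1990).
- Its average degree is $O(t\sqrt{\log t})$ (Kostochka, 1984; Thomason, 1984).

Both apply to all subgraphs of $G$ with $t=h+1$. Repeatedly remove a node of minimum degree, orienting its remaining edges away from it. This gives an orientation with $d=O(h^2)$.

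Lemma A.2, with $f(x)=(h+1)^{3/2}\sqrt x$ and $\lambda=1$, gives a numbering for which
$$\frac{b_k}{dN}=O(h^{5/2}2^{-k/2}),\qquad\text{and hence}\qquad\eta_k=O(h2^{-k/18}).$$
Run the pooling procedure. Taking a quotient never increases the number of edges, so Lemma A.1 with $k=\lfloor j/2\rfloor$ yields
$$\mathbb E|E(G_j)|=O\big((j+1)h^3N2^{-j/36}\big).$$
Consequently $\mathbb E\sum_{j\ge0}2^{j/40}|E(G_j)|=O(h^3N)$. Fix an outcome in which this sum is at most its expectation. It satisfies the claimed edge bound for all $j$ simultaneously.

By the choice of $L$ we have $N_L\le K<N_{L-1}$. Redefine $G_L$ by performing only $N_{L-1}-K$ of the merges of round $L-1$. This graph has $K$ nodes and at most $|E(G_{L-1})|$ edges, so the edge bound persists after adjusting $C$. By Proposition 3.1, $G_L,\dots,G_0$ is an unpooling sequence.

The node counts sum to $O(N)$. The levels $j\le120\log h$ have at most $M$ edges each, and the remaining levels have $O(N)$ edges in total. Since $N\le2M$ and $h\ge2$, the cost is $O(M\log h)$. ∎

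### A.3 Proof of Theorem 3.3

We first bound the density of $G$ by a standard argument (compare Lipton et al., 1979). Let $\gamma(x)$ be the largest ratio of edges to nodes among nonempty subgraphs with at most $x$ nodes. Choose $n_0=n_0(a)\ge1$ such that $f(n)\le n/12$ for $n\ge n_0$, and put $n_t=(4/3)^tn_0$.

Consider a subgraph with $n\in(n_t,n_{t+1}]$ nodes. Adding a separator to each of its two sides expresses it as the union of two subgraphs. Each has at most $3n/4\le n_t$ nodes, and their orders sum to at most $n+f(n)$. Therefore
$$\gamma(n_{t+1})\le\Big(1+\frac a{(\log2n_t)^{20}}\Big)\gamma(n_t).$$
The product of these factors converges, and $\gamma(n_0)\le n_0$. So all subgraphs have average degree $O_a(1)$, and $G$ has an orientation with $d=O_a(1)$.

The function $\sqrt x/(\log2x)^{20}$ is positive and continuous on $[1,\infty)$, and it is eventually increasing. Hence Lemma A.2 applies with an absolute constant $\lambda$. It gives
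$$\frac{b_k}{dN}=O_a\Big(\sum_{l>k}l^{-20}\Big)=O_a\big((k+1)^{-19}\big),\qquad \eta_k=O_a\big((k+1)^{-19/9}\big).$$
By Lemma A.1,
$$\mathbb E\sum_{j\ge0}|E(G_j)|\le2\sum_{k\ge0}\mathbb E|E(G_{2k})|=O_a\Big(N\sum_{k\ge0}(k+1)^{-10/9}\Big)=O_a(N).$$
Fix an outcome that meets this bound, and truncate the last round as in §A.2. ∎

### A.4 Proof of Corollary 3.4

Consider a fair layer whose connected input has $n\ge3$ nodes and $m$ edges, and fix an admissible set of decisions.

- The decisions in Steps 1 and 2a have probability at least $2^{-2n}$.
- Those in Step 2b have conditional probability at least $\prod_v1/\deg(v)\ge2^{-2m}$.
- Those in Steps 2c and 2d have conditional probability at least $3^{-2m}4^{-m}$.

The product is at least $2^{-8(n+m)}$. Each connected 3-node graph is drawn initially with probability at least $1/4$, and this factor is absorbed by the term $j=0$ of the cost. Thus, if $G$ has an unpooling sequence of depth $L$ and cost $w$ from a 3-node graph, then
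$$\Pr[\text{the fair generator of depth }L\text{ outputs a graph isomorphic to }G]\ge2^{-8w}.\tag{7}$$
Now apply Theorems 3.2 and 3.3 with $K=3$. ∎

### A.5 Proof of Proposition 3.5

Let $w$ be a positive integer. A sequence of cost at most $w$ has depth less than $w$. By (7), each depth accounts for at most $2^{8w}$ isomorphism classes with $W(G)\le w$. There are thus at most $w2^{8w}\le2^{9w}$ such classes. It follows that
$$\text{any }R\text{ nonisomorphic connected graphs with at least 3 nodes include one with }W(G)\ge\tfrac19\log R.\tag{8}$$

**(a)** Put $q=\lfloor h/2\rfloor$. In the path $1,2,\dots,N$, take $\lfloor N/(2q)\rfloor\ge N/(4q)$ disjoint intervals of $2q$ nodes. In each interval, add a perfect matching between its first and second halves.

At most one edge of each matching coincides with a path edge, and the other edges determine the matching. We therefore obtain at least $(q!)^{N/(4q)}\ge(q/e)^{N/4}$ distinct labeled graphs. They are connected and have maximum degree at most 3. Their 2-connected subgraphs have at most $h$ nodes, so they have no $K_{h+1}$ minor.

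Within one isomorphism class, each of these labeled graphs is determined by a directed Hamiltonian path in a fixed representative. There are at most $N3^N\le6^N$ such paths. For large $h$, the number of classes is thus at least
$$(q/e)^{N/4}6^{-N}\ge h^{N/8}.$$
The cost bound follows from (8). Any distribution gives one of these classes probability at most $h^{-N/8}$.

**(b)** Let $n$ be large. Take $n^{n/8}$ or more nonisomorphic graphs from the construction in (a), with $n$ nodes and $h=n$. Insert $\ell=\lceil(\log n)^\alpha\rceil$ new nodes into every edge.

The resulting graphs remain nonisomorphic. Each has a node of degree 3, and the original nodes are exactly those whose distance from any such node is divisible by $\ell+1$. Their orders satisfy $n\le N\le3n\ell$. By (8), one of them has
$$W(G)\ge\tfrac1{72}\,n\log n\ge cN(\log N)^{1-\alpha}.$$

It remains to check separability. An $x$-node subgraph contains at most $x/\ell$ complete subdivided edges. Deleting an internal node from each of them leaves a forest, and a forest has a separator of size at most one. For large $n$ we have $\log2x\le2\log n$, so the subgraph has a separator of size at most
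$$\frac x\ell+1\le\frac{2x}{(\log2x)^\alpha}+1\le\frac{3x}{(\log2x)^\alpha}.\qquad∎$$
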